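# Flow Matching for Arbitrarily Loud Signals: A Capacity Separation from Single-Pass Posterior Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching posterior estimation (FMPE) has been observed to need less network capacity than neural posterior estimation (NPE) with discrete flows. We prove a separation of this kind for signals in Gaussian noise as the signal-to-noise ratio $\rho$ grows. Consider any analytic forward model with a smooth positive prior on a cube. We construct a vector field of fixed size, using one evaluation of the model and of its Jacobian, whose excess loss and expected total variation error are at most $\varepsilon$ for all large $\rho$. The posterior may be multimodal, degenerate or singular. If the model is an elementary formula, empirical risk minimization over networks of fixed size reaches this accuracy from $O(\log^3\rho)$ simulations, using a stochastic sampler. In contrast, suppose that the model has no elementary local inverse, as for $\theta^5+\theta$. Then every single-pass sampler of bounded size, built from arithmetic, branching, exponentials and logarithms, misses almost all posterior mass as $\rho\to\infty$, whatever its weights. For spline flows with ReLU networks, fixed depth and bin count, and clipped logits, the size must grow as a power of $\rho$. The separation concerns network size, not total inference time.

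## 1 Introduction

Better instruments produce narrower posteriors. For amortized simulation-based inference (SBI), this raises a basic question: must the inference network grow as the measurements improve? An estimator has to locate the posterior to within its own width, so a fixed approximation error eventually places it in the wrong region. A loss of efficiency for concentrated posteriors is indeed seen in practice [5].

NPE [3] usually represents the posterior by a discrete normalizing flow [4], which produces a sample in one pass. Dax et al. [1] introduced FMPE, which instead learns a vector field by flow matching [2]. On gravitational-wave data they found accuracy comparable to NPE with about a third of the parameters, and suggested that vector fields take less capacity to represent. They also found that accuracy drops if the current parameter value enters the network only in its last layers. Their theorem on mass coverage does not address either observation. Its constant depends on derivative bounds that diverge as the posterior contracts.

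We prove versions of both observations in the limit of loud signals. The mechanism is simple. A single-pass estimator must solve $h(\theta)\approx x$ to the precision of the data, where $h$ is the forward model. A flow matching network receives an approximate solution as an input and only has to improve it. For this it suffices to evaluate $h$, and evaluating a formula can be easier than inverting it.

| Estimator for $h(\theta)=\theta^5+\theta$ | Behavior as $\rho\to\infty$ |
|---|---|
| FMPE | Accurate at bounded size |
| Single pass, any elementary network | Error tends to one at bounded size |
| Single pass, restricted as in Theorem 3(b) | Needs size at least $\rho^{c}$ |
| FMPE with late conditioning (Theorem 4) | Weighted loss diverges at bounded size |

Our contributions are the following.

- We prove an approximation theorem for FMPE that is uniform in the signal-to-noise ratio (Theorem 1). It holds for every analytic forward model in Gaussian noise, given one call to the model and its Jacobian, and assumes neither identifiability nor unimodality. It controls both the loss and the ODE posterior.
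- For elementary forward models, we show that a network of fixed size can be learned from $O(\log^3\rho)$ simulations without knowing the model (Theorem 2). This guarantee uses stochastic sampling.
- For models without an elementary inverse, we rule out all elementary single-pass samplers of bounded size, with no restriction on their weights (Theorem 3). For injective models, the same obstruction applies to the loss of late-conditioned FMPE (Theorem 4).

## 2 Preliminaries

**Signals in Gaussian noise.** Let $\Theta=[-1,1]^d$. Parameters and data are generated by
$$\theta_1\sim\pi,\qquad x=h(\theta_1)+\xi/\rho,\qquad \xi\sim\mathcal N(0,I_D).$$

*Assumption 1.* The prior density $\pi$ is positive and $C^1$ on $\Theta$. The map $h$ is nonconstant and real-analytic on a connected neighborhood of $\Theta$.

This assumption holds throughout. We write $J$ for the Jacobian of $h$ and measure an estimator $q$ by
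$$\operatorname{err}(q)=\mathbb E_x\,\mathrm{TV}\big(p(\cdot|x),q(\cdot|x)\big)\in[0,1].$$
A region of $q$-mass $1-\alpha$ has expected posterior mass at least $1-\alpha-\operatorname{err}(q)$.

**Flow matching.** We use the path $\theta_t=t\theta_1+(1-t)z$, where $z\sim\mathcal N(0,I_d)$. This is the path of [1] with $\sigma_{\min}=0$, so the target is the unsmoothed posterior. The exact field is $u_t(\theta,x)=\mathbb E[\theta_1-z\mid\theta_t=\theta,x]$. A field $v$ defines an estimator by integrating $\dot\theta=v_t(\theta,x)$ from $\mathcal N(0,I_d)$. Its weighted excess loss is
$$\Lambda(v)=\int_0^1\mathbb E\,|v_t(\theta_t,x)-u_t(\theta_t,x)|^2\,\frac{dt}{1-t}.$$
Up to a constant, this bounds the excess loss for any bounded time prior. It also bounds the likelihood-weighted excess loss of [6].

We often use the variables
$$r=\frac{1-t}{t},\qquad y=\frac{\theta_t}{t}=\theta_1+rz,\qquad e=\theta_t-tv_t.$$
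The exact value of $e$ is $e^*=\mathbb E[z\mid x,y]$. The ODE and the loss become
$$\frac{dy}{dr}=e,\qquad \Lambda(v)=\int_0^\infty \mathbb E|e-e^*|^2\,(1+r)\frac{dr}{r}.\tag{1}$$

**Elementary networks.** An *elementary network* is a directed acyclic graph with the following gates:

- affine combinations with arbitrary real weights;
- products of two values;
- selections, which return $b$ if $a>0$ and $c$ otherwise;
- the *special* gates $1/a$, $\sqrt a$, $\exp a$ and $\log a$, set to zero outside their domains.

Its size is its number of gates and edges. This model covers ReLU, ELU, sigmoid, tanh and softplus units, gated linear units, softmax, attention and layer normalization.

An *elementary function* is a formula in real constants, arithmetic, $\exp$ and $\log$. Its domain is the open set where all denominators are nonzero and all arguments of logarithms are positive. It is analytic there.

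**Single-pass estimators.** An estimator is *single-pass of size $S$* if $q(\cdot|x)$ is the law of $g(x,z)$, where $g$ is an elementary network of size at most $S$ and $z$ is any independent random vector. Examples are mixture density networks and flows with affine or rational-quadratic spline layers, together with their embedding networks. Autoregressive flows and solvers with a fixed number of steps are included after unrolling.

### Related work

Bounds on the error of a flow in terms of its loss appear in [1, 7, 8]. They do not ask how large the network must be as the posterior contracts. We use the total variation estimate underlying [8]. Universality results for coupling flows [9, 10] fix the target and let the network grow, so they are consistent with our lower bounds.

Linearizing the forward model along a diffusion is familiar from pseudoinverse guidance [14], and simulator feedback has been added to FMPE in [15]. Group-equivariant NPE [17] also conditions on a blurred parameter value. Laplace-based samplers are robust to small noise when the posterior concentrates at a nondegenerate mode [16]. What is new in Theorem 1 is an error estimate that is summable over all scales, uniform in $\rho$, and valid without nondegeneracy.

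Iterating a simple map is known to express more than evaluating it once [13]. Counting the pieces of a network is a standard route to lower bounds [11, 12], and we use it in Theorem 3(b,c). It does not suffice here, because a single piece may contain exponentials and radicals with unbounded weights. We handle such pieces with the logarithmic-exponential series of van den Dries, Macintyre and Marker [18], who used them to settle a question of Hardy on inverse functions. We know of no earlier proof of an unbounded size gap between flow matching and single-pass estimators for a fixed forward model.

## 3 Flow matching for loud signals

### 3.1 Probability mass coverage

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. There are $\rho_0$ and one architecture, consisting of an elementary network and one evaluation each of $h$ and $J$, with the following property. For every $\rho\ge\rho_0$, some choice of weights gives a field $v$ and an ODE posterior $q$ such that*
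$$\Lambda(v)\le\varepsilon,\qquad \operatorname{err}(q)\le\varepsilon .$$
*Only $D+1$ numbers in the network depend on $\rho$. If $h$ is elementary, the whole field is an elementary network. If $h$ is polynomial, it needs no exponential or logarithm gates.*

The proof is in Appendices A and B. The resulting flow is a diffeomorphism, so its density is given by the usual divergence integral. The bound on $\Lambda$ shows that the field nearly minimizes the training objective.

### 3.2 Network architecture

The field has two stages, separated by a noise level $r_0$ that does not depend on $\rho$. For $r\le r_0$, put $\beta=\rho r$ and
$$B=(I+\beta^2J^\top J)^{-1},\qquad G=\beta BJ^\top,\qquad e=\chi_r(y)\,\rho\,G(y)\big(h(y)-x\big).\tag{2}$$
The cutoff $\chi_r$, defined in Appendix A, vanishes near the boundary of $\Theta$ and near points where the rank of $J$ drops. Where $\chi_r=1$, the denoised value $y-re$ is one damped Gauss–Newton step from $y$. The field is affine in $x$, with coefficients gated by $(t,\theta)$.

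For $r>r_0$ we use an ordinary network with one hidden layer. It carries the global information, such as the weights of the modes. It is fitted at a single signal-to-noise ratio $\rho_0$, beyond which the data reveal little more at resolution $r_0$.

### 3.3 Training and the time prior

The construction uses $h$, but a learner need not know it. Put $\sigma=\rho^{-2}$ and $T=\log(1/\sigma)$. Draw $N=\lceil T^3\rceil$ simulations, each with an independent $z$ and a level $r$ that is log-uniform on $[\sigma,1/\sigma]$. Consider all elementary networks $e(r,y,x)$ of size at most $S$, with outputs clipped to $[-\log T,\log T]^d$. Let $\hat e$ minimize the empirical mean of $|e-z|^2$ to within $T^{-2}$. This is flow matching with likelihood weighting.

To sample, solve
$$dY_s=m_s\,ds+dW_s,\qquad Y_0=0,\tag{3}$$
and return $\sigma^2Y_{\sigma^{-2}}$. Here $m_s=0$ for $s<\sigma^2$. Afterwards, $m_s$ is the projection onto $\Theta$ of $y-r\hat e(r,y,x)$, with $r=s^{-1/2}$ and $y=Y_s/s$.

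**Theorem 2.** *Let $h$ be elementary and let Assumption 1 hold. For every $\varepsilon>0$ there is an $S$ such that this estimator has $\operatorname{err}\le\varepsilon$ with probability tending to one as $\rho\to\infty$.*

The proof is in Appendix B.

## 4 Limits of single-pass estimation

### 4.1 Background

Call $h$ *solvable* if there is an elementary map $g$ such that
$$g(h(\theta))\in\Theta,\qquad h\big(g(h(\theta))\big)=h(\theta)$$
on a set of $\theta\in\Theta$ of positive volume. Otherwise call it *unsolvable*. Solvability asks only for one preimage, on a small part of the domain.

For $d=D=1$, a polynomial of degree $n\ge5$ with $n-1$ distinct complex critical values is unsolvable. Indeed, by analyticity $g$ would be a branch of the algebraic function $h^{-1}$ on an interval. The monodromy group of $h^{-1}$ is transitive and generated by transpositions, so it is $S_n$. But an algebraic function expressible by arithmetic, exponentials and logarithms has a solvable monodromy group [19].

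This covers generic polynomials of degree at least five. It includes $\theta^5+\theta$, whose critical values are $4c/5$ for the four roots of $5c^4=-1$. If $h$ is unsolvable and $H$ is elementary and injective, then $H\circ h$ is unsolvable too. The data may therefore have any dimension.

### 4.2 Lower bounds

The absence of an exact formula does not by itself prevent approximation at fixed size. Networks of fixed size do not form a closed set [20], and diverging weights produce new functions in the limit. The main step in our proof shows that such limits still cannot invert $h$.

**Theorem 3.** *Let $h$ be unsolvable and let Assumption 1 hold.*

*(a) For every $S$, the infimum of $\operatorname{err}(q)$ over single-pass estimators of size $S$ tends to $1$ as $\rho\to\infty$.*

*Now fix $K\ge2$. Allow at most $K$ special gates, with the arguments of exponentials clipped to $[-K,K]$ and those of logarithms to $[1/K,K]$. There are $c,C>0$, depending only on $h,\pi,K$, such that the following hold for $\rho\ge1$.*

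*(b) If the depth is at most $K$, then $\operatorname{err}(q)\ge1-CS^C\rho^{-c}$.*

*(c) If the depth is arbitrary but there are at most $K$ product gates, then $\operatorname{err}(q)\ge1-C2^S\rho^{-c}$.*

The proof, in Appendix C, exhibits a region that holds almost all posterior mass and receives almost none under $q$.

Parts (b) and (c) apply to a spline flow with fixed numbers of layers and bins, clipped logits, and ReLU networks for the embedding and the conditioners. Widening these networks requires size polynomial in $\rho$. Deepening them requires size at least of order $\log\rho$. For polynomial $h$, the field of Theorem 1 meets the same restrictions with one fixed $K$.

### 4.3 Late conditioning

Call an elementary vector field *late-conditioned* if no special gate depends on $\theta$ and no product gate has two factors that depend on $\theta$. Such a field may compute any elementary embedding of $(t,x)$. It may then pass $\theta$ through ReLU layers whose weights depend on that embedding.

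**Theorem 4.** *Let $h$ be injective on $\Theta$ and unsolvable, and let Assumption 1 hold. For every $S$, the infimum of $\Lambda(v)$ over late-conditioned fields of size at most $S$ tends to infinity as $\rho\to\infty$.*

The proof is in Appendix C. This is an idealization of the ablation in [1], whose final layers still contain nonlinear gates. It shows that no embedding of bounded size can replace those gates.

### 4.4 Discussion

The results have several limits.

- FMPE saves network size by spending network passes. Theorem 3(a) itself implies that the number of solver steps must grow with $\rho$ for unsolvable elementary models.
- Part (a) gives no rate, and the true rate can be slow. With unrestricted depth and division, Newton's method inverts $\theta^5+\theta$ to precision $1/\rho$ using $O(\log\log\rho)$ gates.
- Flows inverted by iterating to convergence are not single-pass. Periodic activations are also excluded, since some of them are universal at fixed size [26].
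- The constants are not explicit, and the coarse network may be large in high dimension. We do not claim that any particular gravitational waveform model is unsolvable.
- The ODE guarantee concerns the constructed field. Theorem 2 covers trained networks through (3) and does not address the cost of optimization.

## 5 Conclusions

For analytic signals in Gaussian noise, flow matching needs a coarse picture of the posterior and one evaluation of the forward model and its Jacobian. Neither grows with the signal-to-noise ratio. A single-pass elementary sampler can keep bounded size only if the model has an elementary local inverse. This proves a capacity advantage of the kind suggested in [1], and traces it to nonlinear processing of the current parameter value.

## Appendix A. The vector field at small noise

Constants in this appendix depend on $h$ and $\pi$, but never on $\rho$ or $r$. We first recall a standard estimate, used for example in [8].

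**Lemma 1.** *Let $p_t$ be a $C^1$ path of densities. Let $v$ and $\nabla v$ be continuous, with $\nabla v$ bounded, and let $\psi$ be the flow of $v$ from time $a$ to time $b$. Then*
$$\|\psi_*p_a-p_b\|_1\le\Big|\int_a^b\|\partial_tp_t+\operatorname{div}(p_tv_t)\|_1\,dt\Big|.$$

*Proof.* The time derivative of $p_t(\psi_t)\det\nabla\psi_t$ is $[\partial_tp_t+\operatorname{div}(p_tv_t)](\psi_t)\det\nabla\psi_t$. Integrate in time, take the $L^1$ norm and change variables. ∎

We now define the cutoff. Let $k\ge1$ be the largest rank of $J$ on $\Theta$. Put
$$\Delta(\theta)=\prod_{i=1}^d(1-\theta_i^2)\cdot\sum\big(k\times k\text{ minors of }J(\theta)\big)^2$$
on $\Theta$, and $\Delta=0$ outside. This function is Lipschitz. On $\Theta$ it is analytic and not identically zero. The sublevel estimate for analytic functions, a consequence of Łojasiewicz's inequality, gives $a_0>0$ with
$$\mathbb P\big(\Delta(\theta_1)\le2\delta\big)\le C\delta^{a_0}.\tag{4}$$
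The sum of squared minors equals the product of the $k$ largest squared singular values. Hence the $k$-th singular value $\lambda$ satisfies $\lambda\ge\Delta/C$.

Let $\chi_0:\mathbb R\to[0,1]$ be a $C^1$ piecewise cubic that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<r\le1$ set
$$\delta=r^{1/4},\qquad \chi=\chi_r=\chi_0(\Delta/\delta).$$
Then $\chi$ is $C^1$, has compact support in the interior of $\Theta$, and satisfies $|\nabla\chi|\le C/\delta$.

**Lemma 2.** *On $\{\Delta\ge\delta\}$, for all $\beta>0$ and every partial derivative $\partial$,*
$$\|B\|,\|G\|\le1,\qquad \|\beta G\|+\|\partial B\|+\|\partial G\|\le C/\delta,\qquad\|\beta\,\partial G\|\le C/\delta^2.$$

*Proof.* The singular value decomposition gives $\|B\|,\|G\|\le1$ and $\|\beta G\|\le1/\lambda$. Write $J'=\partial J$ and $\tilde B=(I+\beta^2JJ^\top)^{-1}$. Differentiation gives
$$\partial B=-BJ'^\top(\beta G)^\top-(\beta G)J'B,\qquad \partial G=\beta BJ'^\top\tilde B-(\beta G)J'G.$$
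Only the term $BJ'^\top\tilde B$ needs an argument.

Let $P$ and $\tilde P$ be the orthogonal projections onto $\ker J$ and $\ker J^\top$. The rank is locally constant, so $P$ is smooth. Differentiating $JP=0$ and multiplying by $\tilde P$ gives $\tilde PJ'P=0$. Both $\|B-P\|$ and $\|\tilde B-\tilde P\|$ are at most $(1+\beta^2\lambda^2)^{-1}$. Therefore
$$\|BJ'^\top\tilde B\|\le\frac{C}{1+\beta^2\lambda^2}.$$
Multiplying by $\beta$ gives at most $C/\lambda$, and multiplying by $\beta^2$ gives at most $C/\lambda^2$. ∎

Let $p_r(y|x)$ be the conditional density of $y=\theta_1+rz$.

**Lemma 3.** *There are $a,C>0$ such that the field (2) satisfies, for all $\rho>0$ and $0<r\le1$,*
$$\mathbb E|e-e^*|^2\le Cr^a,\qquad r\,\mathbb E_x\big\|\partial_rp_r+\operatorname{div}(p_re)\big\|_1\le Cr^a.$$

*Proof.* Write $\theta=\theta_1$ and $R=1+|z|+|\xi|$. Note that $r/\delta\le r/\delta^2=\sqrt r$.

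*Expansion of the field.* Let $f=\rho G(y)(h(y)-x)$, so that $e=\chi(y)f$. If $y$ lies in the support of $\chi$, then both $y$ and $\theta$ lie in the convex set $\Theta$. Taylor's formula gives
$$h(y)-x=rJ(y)z-\xi/\rho+O(r^2|z|^2).$$
Using $\beta GJ=I-B$ and Lemma 2, we obtain
$$f=(I-B(y))z-G(y)\xi+O(r|z|^2/\delta).$$
Differentiating in $y$ with $x$ fixed gives
$$r\operatorname{div}f=\operatorname{tr}(I-B(y))+\sum_i\big[\beta\,\partial_iG(y)\,(h(y)-h(\theta))-r\,\partial_iG(y)\,\xi\big]_i .$$
The sum is $O(\sqrt r\,R)$. The term $r\nabla\chi\cdot f$ is $O(\sqrt r\,R^2)$.

The functions $\chi$, $\chi B$ and $\chi G$, extended by zero, are $C/\delta$-Lipschitz on $\mathbb R^d$. Moving their argument from $y$ to $\theta$ therefore changes them by $O(r|z|/\delta)$. From now on evaluate them at $\theta$, and put $\zeta=\chi\,(Bz+G\xi)$. For all values of $y$,
$$e=\chi z-\zeta+O(\sqrt r\,R^2),\qquad r\operatorname{div}e=\chi\operatorname{tr}(I-B)+O(\sqrt r\,R^2).\tag{5}$$

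*Integration by parts in the posterior.* Given $(x,y)$, the density of $\theta$ is proportional to
$$\pi(\theta)\exp\Big(-\frac{\rho^2|x-h(\theta)|^2}{2}-\frac{|y-\theta|^2}{2r^2}\Big).$$
Its logarithmic gradient is $\nabla\log\pi+(z+\beta J^\top\xi)/r$. For any $C^1$ field $\varphi(\theta)$ with compact support in the interior of $\Theta$, it follows that
$$\mathbb E[\varphi\cdot(z+\beta J^\top\xi)\mid x,y]=-r\,\mathbb E[\operatorname{div}\varphi+\varphi\cdot\nabla\log\pi\mid x,y].$$
First take for $\varphi$ the columns of $\chi B$. Then take $\varphi=\chi Bz$, where $z=(y-\theta)/r$. In the second case $r\operatorname{div}\varphi=-\chi\operatorname{tr}B+O(r|z|/\delta)$. The two choices give
$$\mathbb E[\zeta\mid x,y]=O(\sqrt r),\qquad \mathbb E[z\cdot\zeta-\chi\operatorname{tr}B\mid x,y]=O\big(\sqrt r\,\mathbb E[R\mid x,y]\big).\tag{6}$$
This step uses nothing about the global shape of the posterior.

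*The two estimates.* Since $e$ is a function of $(x,y)$, (5) and (6) give
$$e-e^*=\mathbb E[e-z\mid x,y]=\mathbb E\big[-(1-\chi)z+O(\sqrt r\,R^2)\mid x,y\big].$$
Differentiating the Gaussian kernel gives $r\partial_r\log p_r=\mathbb E[|z|^2-d\mid x,y]$ and $r\nabla\log p_r=-\mathbb E[z\mid x,y]$. Thus
$$\begin{aligned}
r\,\frac{\partial_rp_r+\operatorname{div}(p_re)}{p_r}&=\mathbb E\big[|z|^2-d+r\operatorname{div}e-z\cdot e\mid x,y\big]\\
&=\mathbb E\big[(1-\chi)(|z|^2-d)+O(\sqrt r\,R^3)\mid x,y\big],
\end{aligned}$$
again by (5) and (6). Apply Jensen's inequality and use that $\theta$ is independent of $(z,\xi)$. Both quantities in the lemma are then at most $C\,\mathbb P(\chi(\theta)\ne1)+C\sqrt r$. By (4), we may take $a=\min(a_0/4,1/2)$. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Theorem 1

Fix $\eta>0$.

*Fine stage.* Choose $r_0\le1$ so small that $2C\int_0^{r_0}r^{a-1}dr\le\eta$, and put $t_0=1/(1+r_0)$. By (1) and Lemma 3, the times $t\ge t_0$ contribute at most $\eta$ to $\Lambda$.

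For fixed $x$ and $\rho$, both $e$ and $\nabla e$ tend uniformly to zero as $r\to0$. The flow from $r_0$ to $0$ is therefore a diffeomorphism $\Psi_x$. Apply Lemma 1 on $[r,r_0]$ and let $r\to0$. Total variation is lower semicontinuous under weak convergence, so
$$\mathbb E_x\mathrm{TV}\big((\Psi_x)_*p_{r_0}(\cdot|x),\,p(\cdot|x)\big)\le\eta .\tag{7}$$

*Reduction to one signal-to-noise ratio.* For $\rho\ge\rho_0$, let $x'=x+b$, where $b\sim\mathcal N(0,(\rho_0^{-2}-\rho^{-2})I)$ is independent of everything else. Then $x'$ is an observation at level $\rho_0$. Define
$$\mathcal I(\rho)=I(\theta_{t_0};x),\qquad \mathcal F(\rho)=\int_0^{t_0}\mathbb E|u_t(\theta_t,x)-(\theta_1-z)|^2\frac{dt}{1-t}.$$
By this coupling, $\mathcal I$ is nondecreasing and $\mathcal F$ is nonincreasing. Moreover $\mathcal I\le I(\theta_{t_0};\theta_1)<\infty$ and $\mathcal F\ge0$. Choose $\rho_0$ such that, for all $\rho\ge\rho_0$,
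$$\mathcal I(\rho)-\mathcal I(\rho_0)\le\eta^2,\qquad \mathcal F(\rho_0)-\mathcal F(\rho)\le\eta .$$

Let $p_t$ denote the law of $\theta_t$ given $x$. Let $p^0_t$ and $u^0_t$ denote the path and the field at level $\rho_0$. The first difference equals $\mathbb E\,\mathrm{KL}\big(p_{t_0}(\cdot|x)\,\|\,p^0_{t_0}(\cdot|x')\big)$. Also $u^0_t(\theta_t,x')=\mathbb E[u_t(\theta_t,x)\mid\theta_t,x']$. Pinsker's inequality and orthogonality give
$$\mathbb E\,\mathrm{TV}\big(p_{t_0}(\cdot|x),p^0_{t_0}(\cdot|x')\big)\le\eta,\qquad\int_0^{t_0}\mathbb E|u_t-u_t^0|^2\frac{dt}{1-t}\le\eta.\tag{8}$$

*Coarse stage.* We use Theorem 4 of Hornik [21]. For a nonconstant $C^1$ activation that is bounded and has bounded derivative, and for any finite measure $\mu$, networks with one hidden layer approximate every $C^1$ function of finite $H^1(\mu)$ norm in that norm. We take the activation $1/(1+a^2)$. We take for $\mu$ the law of $(t,\theta_t,x')$ with $t$ uniform on $[0,t_0]$.

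The field $u^0=(\mathbb E[\theta_1\mid\theta_t,x']-\theta_t)/(1-t)$ is smooth for $t<1$. Derivatives of the conditional mean are conditional covariances. Hence, on $[0,t_0]$, the field and its first derivatives are $O(1+|\theta_t|)$. After a smooth cutoff in $t$ outside $[0,t_0]$, Hornik's theorem applies.

Since $\mathbb E|\nabla\log p_t^0|^2\le d/(1-t_0)^2$, the Cauchy–Schwarz inequality shows that some network $v^0$ satisfies
$$\int_0^{t_0}\mathbb E\Big[\frac{|v^0-u^0|^2}{1-t}+\big|\operatorname{div}(v^0-u^0)+(v^0-u^0)\cdot\nabla\log p^0_t\big|\Big]dt\le\eta.\tag{9}$$
This network does not depend on $\rho$. By Lemma 1, its flow at time $t_0$ is within $\eta$ of $p_{t_0}^0(\cdot|x')$ in expected total variation.

*Assembly.* Use $v^0(t,\theta,x+b)$ for $t<t_0$. For $t\ge t_0$, use $(\theta-e)/t$ with $e$ from (2). By (7)–(9), averaging over $b$ gives $\mathbb E_b\Lambda\le5\eta$ and $\mathbb E_b\operatorname{err}\le3\eta$. Some fixed $b$ therefore has $\Lambda+\operatorname{err}\le8\eta$. Take $\eta=\varepsilon/8$.

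The only numbers that depend on $\rho$ are $\rho$ itself and the entries of $b$. Apart from $h$ and $J$, the field uses only arithmetic, selections and the two square roots in $r^{1/4}$. ∎

### B.2 Proof of Theorem 2

Take the field of Theorem 1 with accuracy $\varepsilon^2$, and write it as a noise prediction $e^\circ$. Choose $S$ at least as large as its size. Let a bar denote clipping to $[-\log T,\log T]^d$.

The losses $|\bar e-\bar z|^2$ are bounded by $4d\log^2T$. They form finitely many definable families (see Appendix C), with the weights and the clipping level as parameters. Their subgraphs therefore have a VC dimension that does not depend on $\rho$ [23]. By the maximal inequality for bounded VC classes [24], the expected largest difference between empirical and population losses is
$$O(\log^2T/\sqrt N)=o(1/T).$$

With probability tending to one, none of the $N$ sampled values of $z$ is clipped. Gaussian tail bounds also show that replacing $\bar z$ by $z$ changes each population loss by $o(1/T)$, uniformly in the network. Finally, $|\bar e^\circ-\bar z|\le|e^\circ-z|$. With probability tending to one, we conclude that
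$$\mathbb E|\hat e-z|^2\le\mathbb E|e^\circ-z|^2+o(1/T).$$
Subtract $\mathbb E|e^*-z|^2$ and multiply by $2T$. This gives
$$\int_\sigma^{1/\sigma}\mathbb E|\hat e-e^*|^2\frac{dr}{r}\le\varepsilon^2+o(1).$$

Given $x$, the process $Y_s=s\theta_1+W_s$ solves (3), for another Brownian motion, with drift $m^*_s=\mathbb E[\theta_1\mid x,Y_s]=y-re^*$. Both drifts lie in $\Theta$, and projection onto $\Theta$ does not increase the distance to $m^*$. By Girsanov's theorem, as in [6], the expected KL divergence between the two path laws is
$$\frac12\int_0^{\sigma^{-2}}\mathbb E|m_s-m_s^*|^2ds\le\frac{d\sigma^2}{2}+\varepsilon^2+o(1).$$
By Pinsker's inequality, the output is within $\varepsilon/\sqrt2+o(1)$ of $p(\cdot|x)*\mathcal N(0,\sigma^2I)$ in expected total variation.

The $\theta$-gradient of the joint density $p(\theta,x)$, including the jump at $\partial\Theta$, has total mass $O(1+\rho)$. The convolution therefore changes the posterior by $O(\sigma(1+\rho))=o(1)$ in expected total variation. ∎

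## Appendix C. Proofs of the lower bounds

We use the o-minimal structures $\mathbb R_{\rm an}$, generated by analytic functions restricted to compact boxes, and $\mathbb R_{\rm an,exp}$, which also contains the full exponential. "Definable" refers to the latter unless stated otherwise. The map $h|_\Theta$ is definable in $\mathbb R_{\rm an}$. A network with a fixed graph is definable jointly in its inputs and weights. We need the following standard facts [22, 23].

1. A definable family of nonempty sets has a definable choice function.
2. The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components.
3. A definable function of one variable is eventually monotone and of constant sign.
4. A function definable in $\mathbb R_{\rm an}$ that tends to zero as $\tau\downarrow0$ is $O(\tau^c)$ for some $c>0$.
5. Definable families and their duals have finite VC dimension. In particular, $S$ functions from one family realize at most $CS^C$ sign patterns.

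### C.1 Limits of networks

**Lemma 4.** *Let $g(x;w)$ be an elementary network with a fixed graph, and let $w(s)$ be a definable curve of weights. There is a countable set of elementary maps with the following property. Whenever $\lim_{s\to\infty}g(x;w(s))$ is finite, it equals the value at $x$ of one of these maps.*

*Proof.* We use the following theorem of [18]. The ordered field of germs at $+\infty$ of definable functions embeds in the field $\mathbb T$ of logarithmic-exponential series. The embedding fixes $\mathbb R$ and respects order, $\exp$ and $\log$.

We recall the construction of $\mathbb T$ [18, 25]. Start with the monomials $\mathfrak M_0=\{s^c:c\in\mathbb R\}$. Let $\mathbb T_n$ consist of the formal sums with real coefficients whose supports are reverse well-ordered subsets of $\mathfrak M_n$. Let $\mathfrak M_{n+1}$ consist of the monomials $s^c\exp A$, where $A\in\mathbb T_n$ contains only monomials larger than $1$. These are ordered lexicographically by $(A,c)$. The field $\mathbb T$ is the directed union of the $\mathbb T_n$ and their copies with $s$ replaced by an iterated logarithm.

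*Only countably many real numbers occur in a series.* This is known, and we include the argument. Call an ordered set *short* if every monotone sequence indexed by the first uncountable ordinal is eventually constant. The real line is short, and so is a lexicographic product of two short sets.

Suppose that $\mathfrak M_n$ is short and that $(f_\alpha)$ is such a sequence in $\mathbb T_n$, nondecreasing but not eventually constant. For fixed $\alpha$, the leading monomial of $f_\gamma-f_\alpha$ is nondecreasing in $\gamma$, so it stabilizes at some $\mathfrak m_\alpha$. The $\mathfrak m_\alpha$ are nonincreasing, so they stabilize at some $\mathfrak m$. From then on, the coefficient of $\mathfrak m$ in $f_\alpha$ is monotone and not eventually constant. This contradicts the shortness of $\mathbb R$.

Hence $\mathbb T_n$ and $\mathfrak M_{n+1}$ are short. All supports are therefore countable. By induction on $n$, a series involves only countably many coefficients and exponents, including those inside its monomials.

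*Network operations introduce only elementary numbers.* Let $\mathbb K\subset\mathbb R$ be a subfield closed under $\exp$ and under $\log$ of positive elements. The series that can be written using only numbers from $\mathbb K$ form a subfield $\mathbb T_{\mathbb K}$. For infinitesimal $\epsilon$ we have
$$\exp(A+c+\epsilon)=\exp(A)\exp(c)\sum_{j\ge0}\frac{\epsilon^j}{j!},\qquad \log\big(c\,\mathfrak m(1+\epsilon)\big)=\log c+\log\mathfrak m-\sum_{j\ge1}\frac{(-\epsilon)^j}{j},$$
and $\log(s^c\exp A)=c\log s+A$. Thus $\mathbb T_{\mathbb K}$ is closed under $\exp$ and under $\log$ of positive elements.

*Conclusion.* Let $F$ be the countable set of numbers occurring in the series of $w(s)$, together with $\mathbb Q$. Given $x$, let $\mathbb K$ be the smallest field as above that contains $F$ and the coordinates of $x$.

Every sign in the network is eventually constant in $s$. So the germ of each gate arises from $x$ and $w(s)$ by arithmetic, $\exp$ and $\log$, and its series lies in $\mathbb T_{\mathbb K}$. A finite limit is the constant coefficient of this series, and hence lies in $\mathbb K$. Every element of $\mathbb K$ is the value at $x$ of an elementary formula with constants in $F$. There are countably many such formulas, and they do not depend on $x$. ∎

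For a network $g(x;w)$ with a fixed graph, define
$$E(w,\tau)=\big\{\theta\in\Theta:\ g(h(\theta);w)\in\Theta,\ \ |h(g(h(\theta);w))-h(\theta)|\le\tau\big\}.$$

**Lemma 5.** *If $h$ is unsolvable, then $\sup_w\operatorname{vol}E(w,\tau)\to0$ as $\tau\to0$. If $g$ is also definable in $\mathbb R_{\rm an}$, this supremum is $O(\tau^c)$ for some $c>0$.*

*Proof.* Let $\ell(\tau)$ be the supremum of the side lengths of axis-parallel cubes contained in some $E(w,\tau)$, or zero if there are none. It is definable and nondecreasing.

We first show that $\operatorname{vol}E(w,\tau)\le C\ell(\tau)$. Fix $\ell>\ell(\tau)$ and put $E_0=E(w,\tau)$. Let $E_i$ be the set of points from which a segment of length $\ell$ in the positive $i$-th direction stays in $E_{i-1}$. These sets form definable families, so each meets every line in a bounded number of intervals. By Fubini's theorem, each step removes volume at most $C\ell$. The set $E_d$ is empty, which proves the claim.

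Suppose now that $\ell(\tau)$ does not tend to zero. By the pigeonhole principle on a fine grid, one fixed cube $U$ lies in some $E(w,\tau)$ for every $\tau>0$. Choose a definable curve $w(s)$ with $U\subset E(w(s),1/s)$.

For $\theta\in U$, the curve $g(h(\theta);w(s))$ is definable and lies in $\Theta$. It therefore converges to a point $\theta'\in\Theta$ with $h(\theta')=h(\theta)$. By Lemma 4, $\theta'$ is the value at $h(\theta)$ of one of countably many elementary maps. One of them must work on a set of positive volume. So $h$ is solvable, a contradiction.

The rate follows from fact 4, applied to $\ell$. ∎

### C.2 Proof of Theorem 3

Put $\tau=\rho^{-1/2}$ and $A_x=\{\theta\in\Theta:|h(\theta)-x|\le\tau/2\}$. By Markov's inequality, $\theta_1\in A_x$ except with probability at most $4D/\rho$. If both $\theta_1$ and $g(x,z)$ lie in $A_x$, their images under $h$ differ by at most $\tau$. Testing on $A_x$ gives
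$$\operatorname{err}(q)\ge1-\frac{8D}{\rho}-\mathbb P\big(g(x,z)\in\Theta,\ |h(g(x,z))-h(\theta_1)|\le\tau\big).\tag{10}$$
Condition on $(z,\xi)$ and absorb them into the weights. The network then has input $h(\theta_1)$, and $\theta_1$ still has the bounded density $\pi$.

(a) There are finitely many graphs of size at most $S$. By Lemma 5, the probability in (10) tends to zero uniformly in the weights.

(b, c) Fix the outcomes of all selection gates, treating the clipping as part of the special gates. In both cases, every value in the resulting network is a polynomial of degree at most $2^K$ in the input and the outputs of at most $K$ special gates.

As a function, this network is therefore an instance of one of finitely many graphs that depend only on $K,d,D$. The polynomial coefficients are its weights. Because of the clipping, these graphs are definable in $\mathbb R_{\rm an}$. By Lemma 5, each pattern of outcomes contributes at most $C\tau^c$ to the probability in (10).

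There are at most $2^S$ patterns, which proves (c). For (b), count patterns layer by layer. Once the earlier outcomes are fixed, the tests in the next layer are at most $S$ functions from a fixed definable family. By fact 5 they realize at most $CS^C$ patterns. Hence at most $(CS^C)^K$ patterns occur in total. Renaming constants completes the proof. ∎

### C.3 Proof of Theorem 4

Suppose that $\Lambda$ stays bounded along a sequence $\rho\to\infty$. Since $h$ has a continuous inverse on the compact set $h(\Theta)$,
$$\nu=\mathbb E\big|\theta_1-\mathbb E[\theta_1|x]\big|^2\longrightarrow0.$$
Put $m=y-re$ and $m^*=\mathbb E[\theta_1\mid x,y]$. The interval $[\nu^{1/4},\nu^{1/8}]$ has diverging logarithmic length. By (1), it contains a level $r$ with $\mathbb E|m-m^*|^2=o(r^2)$. At this level we also have $\mathbb E|m^*-\theta_1|^2\le\nu=o(r^2)$.

By Markov's inequality, there is a sequence $\eta\to0$ with the following property. With probability tending to one over $(\theta_1,\xi)$, the inequality
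$$|m(\theta_1+rz,x)-\theta_1|\le\eta r$$
holds on a set of $z$ of Gaussian measure at least $1/2$. One of the at most $2^S$ selection patterns, say $j$, occurs on a subset of measure at least $2^{-S-1}$.

With this pattern fixed, late conditioning gives $m=A_j(x)y+b_j(x)$. The coefficients are elementary networks of bounded size, obtained by evaluating the fixed-pattern network at $0$ and at the unit vectors. The affine function
$$z\longmapsto A_jz+\frac{A_j\theta_1+b_j-\theta_1}{r}$$
is at most $\eta$ in norm on a set of Gaussian measure at least $2^{-S-1}$. Each of its coordinates is a Gaussian variable, so all its coefficients are $O(\eta)$. Eventually $\|A_j\|\le1/2$, and
$$\big|(I-A_j)^{-1}b_j-\theta_1\big|=O(\eta r).$$

Let $g_j(x)$ be the projection of $(I-A_j(x))^{-1}b_j(x)$ onto $\Theta$. By Cramer's rule, this is an elementary network of bounded size. We have shown that, with probability tending to one, one of at most $2^S$ such networks satisfies $|h(g_j(x))-h(\theta_1)|=O(\eta r)$. After conditioning on $\xi$, Lemma 5 shows that this probability tends to zero. This contradiction proves the theorem. ∎
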